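# How Much Is the Race Prior Worth? Sharp Limits for Estimating Racial Disparity in Credit Approval

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate estimators of race-conditional approval rates $\beta_r$ need race priors that match the applicant population, and census priors often do not. We determine what correct priors are worth when the surname distribution of each race is known and surname, geography and approval are independent given race. If the geographic distribution of each race is also known, losing the population prior multiplies the efficient variance of $\beta_r$ by at most $1+\max_s(\beta_r-\beta_s)^2/(\beta_s(1-\beta_s))$. This constant is sharp. If the race mix of each of $K$ tracts is unknown, the minimax error for $n$ applicants has order

$$\frac1{\sqrt n}+\min\Bigl\{\Delta,\ \frac{\kappa_1}{\sqrt n},\ \frac{1+\Delta\kappa_1}{\tau\sqrt n}+\frac{\sqrt K\,\kappa_1(1+\Delta\kappa_2)}{n\tau^2}\Bigr\}.$$

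Here $\Delta$ bounds the disparity, $\tau$ measures segregation, $\kappa_1$ is the condition number of the surname proxy, and $\kappa_2$ is its analogue for the second smallest singular value. The result assumes a fixed number of races, shares bounded below, and $\tau$ at most 90% of its largest possible value. It holds for every nonsingular surname table with two races, and in the worst case over tables with given $\kappa_1,\kappa_2$ otherwise. Under the same conditions we find the rate when a census table gives the tract mixes to within $\omega\le\tau/4$. Closed-form estimators attain both rates.

## Introduction

Outside mortgage lending, a U.S. creditor usually may not record an applicant's race, yet it is examined for racial disparities in approval. Analysts fill the gap with Bayesian Improved Surname Geocoding (BISG) [Ell+09]. Chen et al. derived the biases that arise from thresholding these probabilities or using them as weights [Che+19]. McCartan et al. obtained consistent estimates by treating surname as an instrument [McC+24].

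Fisher, Lesnik and Schäfer developed a frequentist version, regressing approval on the race probabilities by Ordinary Least Squares (OLS) or Maximum Likelihood Estimation (MLE) [FLS25]. Their guarantees require probabilities calibrated to the applicants. Their Los Angeles data show how demanding this is: the Hispanic share is 45.1% in the census, 26.0% under their income-stratified prior, and 17.4% among applicants. They also propose a surname-only fallback, Bayes Rule on Surname (BRS), and recommend the condition number as a diagnostic. These proposals raise three questions. How much could a perfect prior gain? When can the surname-only fallback be beaten without one? Does the condition number determine the attainable error?

The closest precision results are those of Kurbucz, who derives the efficiency bound under calibration and bounds the bias of the regression under miscalibration [Kur26]. That bias bound is the analogue of the term $\Delta\omega/\tau$ below. It concerns one estimator, whereas our lower bounds cover all estimators. Other work repairs the probabilities themselves. Kwegyir-Aggrey et al. use race-labeled supplementary data [Kwe+24]. Chasalow et al. use name lists, which under further conditions also replace geographic prevalence data [CDI26].

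Identification without a prior is not new. It is a feature of latent class models with three conditionally independent measurements [AMR09]. Class shares can be recovered from known class-conditional distributions by likelihood [SLD02] or by inverting a confusion matrix [LWS18], and Vaz et al. give lower bounds for that task [VIS19]. Fabris et al. apply such methods separately to accepted and rejected individuals to measure disparity [Fab+23]. Our estimators P1 and P2 follow their approach.

Unknown tract mixes lead to a problem with many instruments. We borrow leave-one-out moments from Angrist et al. [AIK99] and the joint treatment of outcome and regressors from Hausman et al. [Hau+12]. The scale $\sqrt K$ is familiar from the consistency threshold of Mikusheva and Sun [MS22]. Lower bounds for linear instrumental variables (IV) do not apply here, because the joint law of surname and approval inside a tract carries further information.

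We prove two results that, to our knowledge, are new. Claim 1 gives the sharp cost of an unknown population prior for each approval rate. Claim 2 gives finite-sample minimax rates when tract priors are approximate or absent, for every two-race surname table and for worst-case tables with more races. It identifies when the surname-only rate can be beaten. It also shows that two surname tables with the same condition number can have minimax errors that differ by a power of $n$.

## Notation

There are $k\ge2$ races, $K$ tracts and finitely many surnames. We observe surname $S_i$, tract $G_i$ and approval $Y_i\in\{0,1\}$ for $n$ applicants. Race $R_i$ is unobserved.

| Symbol | Meaning |
|---|---|
| $\beta_r=\mathbb P(Y=1\mid R=r)$ | Approval rates, with unweighted mean $\bar\beta$ |
| $\pi_r=\mathbb P(R=r)$ | Population prior |
| $f(s)=(\mathbb P(S=s\mid R=r))_r$ | Surname table, with $f(s)\ne0$ |
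| $\phi(s)=f(s)/\mathbf 1^\top f(s)$ | BRS posterior under a flat prior |
| $C=\sum_s f(s)f(s)^\top/\mathbf 1^\top f(s)$ | Surname confusion matrix |
| $\theta_g=(\mathbb P(R=r\mid G=g))_r$ | Tract prior among applicants |
| $\Gamma=\mathbb E[\theta_G\theta_G^\top]$ | Second moment of the tract priors |
| $v_1=(e_1-e_2)/\sqrt2$ | First race contrast |
| $v_2=(e_1+e_2-2e_3)/\sqrt6$ | Second race contrast, for $k\ge3$ |

We write $\circ$ for the entrywise product, $\hat{\mathbb E}$ for a sample average, and $\|\cdot\|$ for the Euclidean or operator norm.

The matrix $C$ is positive semidefinite and doubly stochastic. When it is nonsingular, we write its eigenvalues as

$$\kappa_1^{-2}\le\kappa_2^{-2}\le\dots\le\kappa_k^{-2}=1,$$

taking $\mathbf 1/\sqrt k$ as the last eigenvector. With equal race shares, $\mathbb E[\phi\phi^\top]=C/k$, so $\kappa_1$ is the population value of the BRS condition number in [FLS25]. For two races, $\kappa_2=1$.

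## Estimators without a Calibrated Prior

**P1. Prior-Free MLE.** Let $Z$ be a proxy whose table $f(z)=(\mathbb P(Z=z\mid R=r))_r$ is known. Maximize the concave function $\sum_i\log f(Z_i)^\top m_{Y_i}$ over nonnegative $m_0,m_1\in\mathbb R^k$ with $\mathbf 1^\top(m_0+m_1)=1$. Report $\hat\beta_r=\hat m_{1r}/(\hat m_{0r}+\hat m_{1r})$.

**P2. Surname-Only Moment Estimator.** Put $h=C^{-1}\phi(S)$. Given a lower bound $\pi_0$ on the race shares, set

$$\hat\beta^{S}_r=\hat{\mathbb E}[Yh_r]\big/\max\{\hat{\mathbb E}[h_r],\pi_0\}.$$

**P3. Table OLS and Table IV.** Given census tract priors $\theta^0_g$, put $x=\theta^0_G$. Table OLS solves $\hat{\mathbb E}[x(Y-x^\top b)]=0$ for $b$, and is Goodman's regression [Goo53]. Table IV solves $\hat{\mathbb E}[x(Y-h^\top b)]=0$.

**P4. Tract-Pair Ridge Estimator.** Let $n_g$ be the number of applicants in tract $g$, and define

$$W_i=\begin{pmatrix}C^{-1/2}\phi(S_i)\\Y_i\end{pmatrix},\qquad \hat M=\frac1n\sum_{g:\,n_g\ge2}\frac1{n_g-1}\sum_{\substack{i\ne j\\G_i=G_j=g}}W_iW_j^\top,\qquad u(b)=\begin{pmatrix}C^{-1/2}b\\-1\end{pmatrix}.$$

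Put $q=\sqrt K/n$ and $\Omega=q^2I+|\hat M|/n$, where $|\hat M|=(\hat M^2)^{1/2}$. Then

$$\hat\beta^{T}=\arg\min_{b\in\mathbb R^k}Q(u(b)),\qquad Q(u)=\|u\|^2+\|\Omega^{-1/2}\hat Mu\|^2 .$$

This is a strictly convex quadratic problem with no tuning parameter. The first $k$ equations of $\hat Mu(b)=0$ alone would give jackknife IV, with neighbors' surnames as instruments. The last equation adds neighbors' approvals.

## Assumptions

**(SUR)** *Known surname table.* The table $f$ is correct for applicants, and $C$ is nonsingular.

**(CI)** *Conditional independence.* $S$, $G$ and $Y$ are mutually independent given $R$.

**(REG)** *Sampling.* Applicants are i.i.d.

**(POP)** *Population class.* There are at most $K$ tracts, and

$$\min_r\pi_r\ge\pi_0,\qquad\Gamma\succeq\tau^2I,\qquad\|\beta-\bar\beta\mathbf 1\|\le\Delta .$$

**(TAB)** *Approximate census table.* Known probability vectors $\theta_g^0$ satisfy $\mathbb E\|\theta_G-\theta^0_G\|^2\le\omega^2$.

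(CI) combines the BISG independence assumption with the exclusion restriction of [FLS25]. Their calibration assumption corresponds to (SUR) together with (TAB) at $\omega=0$. Note that (POP) with $\tau>0$ forces $K\ge k$ and $\tau\le1/\sqrt k$. The largest value of $\tau$ requires complete segregation.

## Proof of the Sharp Cost of an Unknown Population Prior

We begin with the case that income stratification addresses. The proxy $Z$ may be $S$ or $(S,G)$. Its distribution within each race is known, and only $\pi$ is in doubt.

**Claim 1.** Assume (REG) and $Y\perp Z\mid R$. Let $Z$ take finitely many values, with known and linearly independent race-conditional distributions. Let all $\pi_r>0$ and $\beta\in(0,1)^k$. Write $V_r^{\rm known}$ and $V_r^{\rm free}$ for the Cramér–Rao bounds for $\beta_r$ with $\pi$ known and unknown. They are attained asymptotically by the surrogate MLE with the true prior and by P1, respectively, and

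$$1\le\frac{V_r^{\rm free}}{V_r^{\rm known}}\le1+\max_s\frac{(\beta_r-\beta_s)^2}{\beta_s(1-\beta_s)} .$$

For every table with positive entries, the right side is the supremum of the ratio over $\pi$.

**Proof.** Both models are multinomial, with positive cell probabilities that are injective affine functions of an interior parameter. Their MLEs are therefore asymptotically normal with inverse-information covariance [Vaa98, Section 5.5].

*Step 1 (the two bounds).* Put $m_1=\pi\circ\beta$ and $m_0=\pi-m_1$, so that $\mathbb P(z,y)=f(z)^\top m_y$. Define

$$A_y=\sum_z\frac{f(z)f(z)^\top}{f(z)^\top m_y}.$$

The information in a direction $(\dot m_0,\dot m_1)$ is $\sum_y\dot m_y^\top A_y\dot m_y$. When $\pi$ is known, $\dot m_0=-\dot m_1$, so

$$\pi_r^2V_r^{\rm known}=[(A_0+A_1)^{-1}]_{rr}.$$

When $\pi$ is unknown, the only constraint is $\mathbf 1^\top(\dot m_0+\dot m_1)=0$. The gradient of $\beta_r$ has blocks $g_1=(1-\beta_r)e_r/\pi_r$ and $g_0=-\beta_re_r/\pi_r$. Without the constraint, the least favorable direction is $\dot m_y=A_y^{-1}g_y$. This direction satisfies the constraint, because $A_ym_y=\mathbf 1$ and $m_0^\top g_0+m_1^\top g_1=0$. Hence

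$$\pi_r^2V_r^{\rm free}=(1-\beta_r)^2[A_1^{-1}]_{rr}+\beta_r^2[A_0^{-1}]_{rr}.$$

*Step 2 (comparison).* Let $A=A_0+A_1$ and $p(z)=\mathbb P(Y=1\mid Z=z)$. The $z$-th summand of $A_0$ is $p(z)$ times that of $A$. The eigenvalues of $T=A^{-1/2}A_0A^{-1/2}$ therefore lie in $[\min_zp(z),\max_zp(z)]$, and $A^{-1/2}A_1A^{-1/2}=I-T$.

The variance ratio is thus the Rayleigh quotient of $\psi(T)$ at $A^{-1/2}e_r$, where

$$\psi(p)=\frac{(1-\beta_r)^2}{1-p}+\frac{\beta_r^2}{p}=1+\frac{(\beta_r-p)^2}{p(1-p)}.$$

Each $p(z)$ is a convex combination of the $\beta_s$. Since $\psi$ is convex and at least 1, both inequalities follow.

*Step 3 (sharpness).* If the table is positive and $\pi\to e_s$, then $p(z)\to\beta_s$ for every $z$. The ratio then tends to $\psi(\beta_s)$. $\square$

For example, suppose all approval rates lie between 0.75 and 0.90. Discarding a perfect prior then raises the asymptotic standard error of each rate by less than 12%, however ill-conditioned the proxy is.

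*Note on contrasts:* Claim 1 concerns individual rates, and no such bound holds for every contrast. Take $k=3$, equal shares and $\beta_1\ne\beta_2$. Let the $f(z)$ be the rows of $I-\frac12v_1v_1^\top-(1-\delta)v_2v_2^\top$. Each $A_y$ is then within constant factors of the square of this matrix. Apply Step 1 to $\beta_1-\beta_2$ and let $\delta\to0$. The known-prior variance stays bounded, while the prior-free variance is at least a constant times $(\beta_1-\beta_2)^2/\delta^2$.

## Minimax Error under Unknown Tract Priors

Applicants may be selected differently in every tract. In that case no single population prior restores calibration.

Fix $k$, $\pi_0\in(0,1/k]$ and $\alpha\in(0,1/4]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on these three numbers. The *minimax error* over a class is the infimum of the $\varepsilon$ for which some estimator has $\mathbb P(\|\hat\beta-\beta\|>\varepsilon)\le\alpha$ throughout the class.

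For a given surname table, let $\mathcal E_{\rm none}$ be the minimax error under (SUR), (CI), (REG) and (POP). Let $\mathcal E_{\rm table}$ be the minimax error when (TAB) is added, in the worst case over $\theta^0$. Finally, put $\lambda_j=(v_j^\top Cv_j)^{-1/2}$, with $\lambda_2=1$ if $k=2$. Thus $\lambda_1$ is large when races 1 and 2 have similar surnames. The races may be ordered in any way.

**Claim 2.** Let $n\ge1$, $K\ge k$, $0<\tau\le0.9/\sqrt k$, $0\le\Delta\le1$ and $0\le\omega\le\tau/4$. Define

$$T_{\rm table}=\frac1{\tau\sqrt n}+\frac\Delta\tau\min\Bigl\{\omega,\frac{\kappa_1}{\sqrt n}\Bigr\},\qquad T_{\rm none}=\frac{1+\Delta\kappa_1}{\tau\sqrt n}+\frac{\sqrt K\,\kappa_1(1+\Delta\kappa_2)}{n\tau^2}.$$

**(a)** For every surname table satisfying (SUR) and for either subscript,

$$\mathcal E_\bullet\lesssim\frac1{\sqrt n}+\min\Bigl\{\Delta,\frac{\kappa_1}{\sqrt n},T_\bullet\Bigr\}.\tag{1}$$

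**(b)** For every such table, the reverse inequality holds with $\lambda_1,\lambda_2$ in place of $\kappa_1,\kappa_2$.

**(c)** If $k=2$, the two sides of (1) have the same order for every such table. If $k\ge3$, then for any prescribed $\kappa_1\ge\kappa_2\ge1$ there is a table for which they have the same order.

The next two sections prove (a) and (b), and Appendix C deduces (c). We first record three consequences for the tables in (c), when $\Delta\ge\kappa_1/\sqrt n$.

*When the fallback can be beaten.* Without a census table, the error is of smaller order than the surname-only rate $\kappa_1/\sqrt n$ if and only if

$$\tau\kappa_1\to\infty,\qquad\frac\Delta\tau\to0,\qquad\frac nK\cdot\frac{\tau^4}{(1+\Delta\kappa_2)^2}\to\infty .$$

In particular, P2 is rate-optimal whenever $\Delta\gtrsim\tau$ or $n/K\lesssim\tau^{-4}$, even though geography is a valid proxy. For two races, the required number of applicants per tract does not depend on how weak surnames are.

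*When calibration matters.* The rate is the same for all $\omega$ between $\kappa_1/\sqrt n$ and $\tau/4$. In that range a better census table changes only constants.

*The condition number is not enough.* Take $k=3$, fixed $\tau$, $\kappa_1=n^{1/4}$, $\Delta=n^{-1/8}$ and $K=\lceil n^{3/4}\rceil$. The minimax errors have the following orders.

| | Exact census table | Table with $\omega=\tau/4$ | No table |
|---|---|---|---|
| $\kappa_2=1$ | $n^{-1/2}$ | $n^{-3/8}$ | $n^{-3/8}$ |
| $\kappa_2=\kappa_1$ | $n^{-1/2}$ | $n^{-3/8}$ | $n^{-1/4}$ |

## Properties of the Estimators

This section proves Claim 2(a). "With high probability" means outside an event whose probability is a small fixed fraction of $\alpha$. Each such statement follows from the stated moment bound and Markov's inequality.

The definition of $C$ gives $\mathbb E[\phi\mid R=r]=Ce_r$. Since $f_r\le\mathbf 1^\top f$, it also gives $\mathbb E[\phi\phi^\top\mid R]\preceq C$. Hence

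$$\mathbb E[h\mid R=r]=e_r,\qquad\mathbb E[hh^\top\mid R]\preceq C^{-1}.\tag{2}$$

Let $b_1,\dots,b_k$ be the coordinates of $\beta$ in the eigenbasis of $C$. Then $b_k^2\le k$ and $\sum_{j<k}b_j^2\le\Delta^2$, so

$$N^2:=1+\beta^\top C^{-1}\beta\le1+k+\kappa_1^2\Delta^2.\tag{3}$$

### Pooled and Surname-Only Estimators

We have $|\pi^\top\beta-\bar\beta|\le\Delta$. The pooled estimate $\hat{\mathbb E}[Y]\mathbf 1$ therefore has error $\lesssim n^{-1/2}+\Delta$ with high probability.

By (2) and (CI), $\mathbb E[h]=\pi$ and $\mathbb E[Yh]=\pi\circ\beta$. Also

$$\pi_0|\hat\beta_r^S-\beta_r|\le|\hat{\mathbb E}[Yh_r]-\pi_r\beta_r|+|\hat{\mathbb E}[h_r]-\pi_r| .$$

It follows that

$$\mathbb E\|\hat\beta^S-\beta\|^2\le4k\kappa_1^2/(n\pi_0^2).\tag{4}$$

These two estimators give the first two terms of the minimum in (1).

### Table OLS and Table IV

We may assume that $n\tau^2$ exceeds a large constant, since otherwise $T_{\rm table}\gtrsim1\ge\Delta$.

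Let $e=\theta_G-x$ and $\Gamma_0=\mathbb E[xx^\top]$. The triangle inequality in $L^2$ gives $\Gamma_0\succeq(3\tau/4)^2I$. The vector $\zeta=\Gamma_0^{-1/2}x$ satisfies

$$\mathbb E[\zeta\zeta^\top]=I,\qquad\|\zeta\|\le2/\tau,\qquad\|\mathbb E[\zeta e^\top]\|\le\omega,$$

where the last bound is Cauchy–Schwarz.

The error of Table OLS is $\Gamma_0^{-1/2}(\hat{\mathbb E}[\zeta\zeta^\top])^{-1}\hat{\mathbb E}[\zeta(Y-x^\top\beta)]$. Since $\mathbb E\|\hat{\mathbb E}[\zeta\zeta^\top]-I\|_F^2\le4k/(n\tau^2)$, the middle factor has norm at most 2 with high probability. The last factor has total variance at most $k/n$. Because $\mathbf 1^\top e=0$, its mean is $\mathbb E[\zeta e^\top](\beta-\bar\beta\mathbf 1)$, which has norm at most $\omega\Delta$. The error is therefore $\lesssim(n^{-1/2}+\omega\Delta)/\tau$.

The error of Table IV is $(\hat{\mathbb E}[\zeta h^\top])^{-1}\hat{\mathbb E}[\zeta(Y-h^\top\beta)]$. The matrix $\hat{\mathbb E}[\zeta h^\top]$ has mean $\Gamma_0^{1/2}+\mathbb E[\zeta e^\top]$, whose least singular value is at least $\tau/2$. By (2), its total variance is at most $k^2\kappa_1^2/n$. The second factor has mean zero and total variance at most $2kN^2/n$. If $\kappa_1/\sqrt n\le c\tau$ for a small constant $c$, the error is $\lesssim(1+\Delta\kappa_1)/(\tau\sqrt n)$ with high probability.

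Using Table IV when $\kappa_1/\sqrt n\le c\omega$ and Table OLS otherwise gives $T_{\rm table}$.

### Tract-Pair Ridge Estimator

We may assume that $n\tau^2/K$ exceeds a large constant, since otherwise $T_{\rm none}\gtrsim\kappa_1/\sqrt n$. Define the $(k+1)\times k$ matrix

$$L=\begin{pmatrix}C^{1/2}\\\beta^\top\end{pmatrix}.$$

Then $\mathbb E[W\mid G=g]=L\theta_g$, $L^\top u(b)=b-\beta$ and $\|u(\beta)\|=N$.

*Step 1 (the design).* Let $\mathcal I$ be the set of applicants who are not alone in their tract, and put $\hat\Gamma=n^{-1}\sum_{i\in\mathcal I}\theta_{G_i}\theta_{G_i}^\top$. We have

$$\mathbb E\bigl\|\Gamma^{-1/2}\hat{\mathbb E}[\theta_G\theta_G^\top]\Gamma^{-1/2}-I\bigr\|_F^2\le k/(n\tau^2).$$

At most $K$ applicants lie outside $\mathcal I$. With high probability, therefore, $\hat\Gamma\succeq\Gamma/2-(K/n)I\succeq\tau^2I/4$. We condition on tract labels for which this holds.

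*Step 2 (two kinds of noise).* The vectors $\xi_i=W_i-L\theta_{G_i}$ are independent and centered, with $\mathbb E\|\xi_i\|^2\le k+1$. Let $U$ be defined like $\hat M$ with $\xi_i$ in place of $W_i$, and put

$$E_1=\frac1n\sum_{i\in\mathcal I}\xi_i\theta_{G_i}^\top\hat\Gamma^{-1/2},\qquad E_2=U-E_1E_1^\top .$$

Expanding each product $W_iW_j^\top$ gives the identity

$$\hat M=BB^\top+E_2,\qquad B=L\hat\Gamma^{1/2}+E_1.\tag{5}$$

Independence gives $\mathbb E\|E_1\|_F^2\le k(k+1)/n$. The terms of $U$ for distinct unordered pairs are uncorrelated, so

$$\mathbb E\|U\|_F^2\le\frac1{n^2}\sum_{g:\,n_g\ge2}\binom{n_g}2\frac{4(k+1)^2}{(n_g-1)^2}\le4(k+1)^2q^2 .$$

Note that $q\ge1/n$. There is thus a constant $t\ge1$ such that, with high probability,

$$\|E_1\|\le t/\sqrt n,\qquad\|E_2\|\le tq.\tag{6}$$

*Step 3 (the ridge bound).* Appendix A shows that (5), (6) and $\hat\Gamma\succeq\tau^2I/4$ imply

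$$\|\hat\beta^T-\beta\|\lesssim\frac N{\tau\sqrt n}+\frac q{\tau^2}\cdot\frac N{\sigma_{\min}(L)}.\tag{7}$$

*Step 4 (the second singular value).* We have $L^\top L=C+\beta\beta^\top$. By the Sherman–Morrison formula,

$$\frac{N^2}{\sigma_{\min}(L)^2}\le N^2\operatorname{tr}(C+\beta\beta^\top)^{-1}=N^2\sum_i\kappa_i^2-\sum_i\kappa_i^4b_i^2=\sum_i\kappa_i^2+\sum_{i\ne j}\kappa_i^2\kappa_j^2b_j^2 .$$

The terms $\kappa_i^4b_i^2$ have canceled. In the last sum, the terms with $j=k$ total at most $k^2\kappa_1^2$. The others total at most $k\kappa_1^2\kappa_2^2\Delta^2$. Hence $N/\sigma_{\min}(L)\lesssim\kappa_1(1+\Delta\kappa_2)$. Together with (3) and (7), this gives $T_{\rm none}$ and proves Claim 2(a). $\square$

*Note on adaptation:* Project $\hat\beta^T$ onto the ball around $\hat\beta^S$ of radius $4\sqrt k\,\kappa_1/(\pi_0\sqrt{\alpha n})$. By (4), this ball contains $\beta$ with probability at least $1-\alpha/4$. On that event, projection does not increase the error and caps it at the diameter. The projected estimator attains $\min\{\kappa_1/\sqrt n,T_{\rm none}\}$ without knowledge of $\tau$ or $\Delta$.

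## Lower Bound Scenarios

This section proves Claim 2(b) by Le Cam's method of two mixtures [Tsy09, Chapter 2]. Each scenario has two hypotheses $\sigma=\pm1$. Each hypothesis is a mixture of admissible populations sharing one value of $\beta$, and the two values are at least $2\varepsilon$ apart.

An estimator with error below $\varepsilon$ with probability at least $3/4$ would force the two sample laws to have total variation distance at least $1/2$. It therefore suffices to bound that distance by $1/4$. This holds when the squared Hellinger distance $H^2(P_+,P_-)=1-\sum\sqrt{P_+P_-}$ is at most $1/32$.

The following inequality is proved in Appendix B.

**Claim 3 (hidden signs).** Let $\bar p$ be a positive mass function on a finite set, and let $0<\nu\le1/3$. Let $a,b,c$ be functions that each sum to zero, with

$$|a|,|c|\le\nu\bar p,\qquad|b|\le(1-2\nu)\bar p.$$

Write $\chi(a)^2=\sum a^2/\bar p$. Draw independent uniform signs $z_1,\dots,z_J$. Given these, draw $n$ independent pairs $(j,X)$, where $j$ is uniform on $\{1,\dots,J\}$ and

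$$X\mid j\ \sim\ \bar p+\sigma a+z_jb+\sigma z_jc.$$

Let $P_\sigma$ be the law of the pairs, with the signs unobserved. Then

$$H^2(P_+,P_-)\le\frac n\nu\,\chi(a)^2+\frac{12n^2}{\nu J}\,\chi(b)^2\chi(c)^2 .$$

### Construction Overview

Put $\eta=\frac{19}{18}\sqrt k\,\tau\le\frac{19}{20}$ and $\rho=\eta/\sqrt2$, so that $\rho\asymp\tau$. Define the reference mixes

$$\theta^{(r)}=(1-\eta)\mathbf 1/k+\eta e_r,\qquad\bar\theta=\tfrac12(\theta^{(1)}+\theta^{(2)}).$$

Then $\theta^{(1)}$ and $\theta^{(2)}$ equal $\bar\theta\pm\rho v_1$. Let $J=\lfloor(K-k+2)/2\rfloor$, which is at least $K/(k+1)$.

Each applicant draws a uniform type in $\{1,\dots,k\}$ and an independent uniform block $j\in\{1,\dots,J\}$. Each type $r\ge3$ forms one tract with mix $\theta^{(r)}$. Types 1 and 2, labeled $w=+1$ and $w=-1$, form two tracts in each block. There are at most $K$ tracts in all. We set

$$\theta_{(j,w)}=\bar\theta+wz_jx,\qquad\beta=\tfrac12\mathbf 1+d.$$

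A scenario specifies vectors $x$ and $d$ orthogonal to $\mathbf 1$. It either sets every $z_j=1$ or draws the signs at random. In the first case, the census table is the one given by the reference mixes.

Suppose $\Delta>0$. Let $\gamma=c_0\Delta$ and $\varepsilon\le c_0\gamma$, where $c_0$ is a small constant depending on $k$. Every scenario will satisfy

$$\|d\|\le2\gamma,\qquad\|x-\rho v_1\|\le2\rho\varepsilon/\gamma.\tag{8}$$

*Step 1 (admissibility).* The reference mixes have entries at least $1/(20k)$, so all mixes are probability vectors for small $c_0$. The two tracts in a block average to $\bar\theta$, so $\pi=\mathbf 1/k$.

When $x=\rho v_1$, the least eigenvalue of $\Gamma$ is $\eta^2/k$, whatever the signs. By (8) and the triangle inequality in $L^2$, in general

$$\lambda_{\min}(\Gamma)^{1/2}\ge\tfrac{19}{18}\tau-2c_0\rho\ge\tau.$$

Also $\|d\|\le\Delta$. Thus (POP) holds for every choice of signs.

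*Step 2 (the conditions of Claim 3).* Let $X$ consist of type, surname and approval. The pair $(j,X)$ determines the actual observation. Given $j$, the mass function of $X$ is

$$\tfrac1k\,f(s)^\top\bigl\{\tfrac12\theta+(2y-1)\,d\circ\theta\bigr\},\tag{9}$$

where $\theta$ is the mix of the applicant's tract. As a function of $\sigma$ and $z=z_j$, it has a unique expansion $\bar p+\sigma a+zb+\sigma zc$. The functions $a,b,c$ sum to zero, and $\bar p\le\mathbf 1^\top f/k$.

At $d=0$ and $x=\rho v_1$, we have $a=c=0$ and $\bar p\pm b\ge\mathbf 1^\top f/(40k^2)$. By (8), passing to the actual $d$ and $x$ changes each of the four coefficients by at most $3c_0\mathbf 1^\top f/k$. For small $c_0$, Claim 3 therefore applies with $\nu=1/(200k)$, and $\bar p\gtrsim\mathbf 1^\top f$.

*Step 3 (computing the norms).* For a vector $v$, write

$$\|v\|_C^2=v^\top Cv=\sum_s\frac{(f(s)^\top v)^2}{\mathbf 1^\top f(s)}\le\|v\|^2.$$

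By (9), $\chi(a)$ is at most a constant times the largest $C$-norm of a $\sigma$-coefficient of $\theta$ or $d\circ\theta$. The same holds for $b$ with $z$-coefficients and for $c$ with $\sigma z$-coefficients. We will use three facts:

- $\|v_j\|_C=1/\lambda_j$.
- If the first two entries of $v$ are equal, then $v_1\circ v$ is that entry times $v_1$. This covers $\bar\theta$, $v_2$, and $\theta^{(r)}$ for $r\ge3$.
- $v_1\circ v_1-v_2\circ v_2=\sqrt{2/3}\,v_2$.

In every scenario, $d$ is a fixed vector plus $\sigma\varepsilon v_1$. The types $r\ge3$ therefore contribute $\lesssim\varepsilon/\lambda_1$ to $\chi(a)$ and nothing to $b$ or $c$.

Write $\varepsilon_0=\min\{\Delta,\lambda_1/\sqrt n\}$. Below, a scenario *gives* a quantity if taking $\varepsilon$ to be a small constant times that quantity makes $H^2\le1/32$.

### The *Exact Table* Scenario

Set all $z_j=1$, $x=\rho v_1$ and $d=\sigma\varepsilon v_1$. The census table is exact, $b=c=0$, and

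$$d\circ\theta=\sigma\varepsilon(v_1\circ\bar\theta+w\rho\,v_1\circ v_1).$$

Thus $\chi(a)\lesssim\varepsilon(1/\lambda_1+\tau)$. This gives $\min\{\varepsilon_0,\,1/(\tau\sqrt n)\}$, with or without a table.

### The *Rescaled Segregation* Scenario

Here a larger disparity is offset by weaker segregation. Set all $z_j=1$ and

$$x=\frac{\rho\gamma}{\gamma+\sigma\varepsilon}\,v_1,\qquad d=(\gamma+\sigma\varepsilon)v_1 .$$

The product $d\circ x$ does not depend on $\sigma$. The $\sigma$-coefficient of $\theta$ is $-w\rho\gamma\varepsilon v_1/(\gamma^2-\varepsilon^2)$, and that of $d\circ\theta$ is $\varepsilon v_1\circ\bar\theta$. Hence $b=c=0$ and $\chi(a)\lesssim\varepsilon(1+\tau/\Delta)/\lambda_1$.

Without a table, this gives $\min\{\varepsilon_0,\,\Delta\lambda_1/(\tau\sqrt n)\}$. By (8), (TAB) holds if also $\varepsilon\le\gamma\omega/(2\rho)$. With a table, the scenario therefore gives

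$$\min\Bigl\{\varepsilon_0,\ \frac\Delta\tau\min\Bigl\{\omega,\frac{\lambda_1}{\sqrt n}\Bigr\}\Bigr\}.$$

### The *Hidden Tract Labels* Scenario

There is no table. Draw the signs at random, and set $x=\rho v_1$ and $d=\sigma\varepsilon v_1$. Then

$$\theta=\bar\theta+z\,w\rho v_1,\qquad d\circ\theta=\sigma\varepsilon\,v_1\circ\bar\theta+\sigma z\,w\rho\varepsilon\,v_1\circ v_1 .$$

Thus $\chi(a)\lesssim\varepsilon/\lambda_1$, $\chi(b)\lesssim\tau/\lambda_1$ and $\chi(c)\lesssim\tau\varepsilon$. This gives $\min\{\varepsilon_0,\,\sqrt K\lambda_1/(n\tau^2)\}$.

### The *Third Race* Scenario

Let $k\ge3$, again with random signs and no table. A small shift in the share of a third race now cancels the effect of $\sigma$ on every tract's approval rate. Set

$$x=\rho\Bigl(v_1-\sigma\frac\varepsilon\gamma v_2\Bigr),\qquad d=\gamma v_2+\sigma\varepsilon v_1 .$$

Then

$$\begin{aligned}\theta&=\bar\theta+z\,w\rho v_1-\sigma z\,w\rho(\varepsilon/\gamma)v_2,\\ d\circ\theta&=\gamma v_2\circ\bar\theta+\sigma\varepsilon\,v_1\circ\bar\theta+z\,w\rho(\gamma-\varepsilon^2/\gamma)\,v_1\circ v_2+\sigma z\,w\rho\varepsilon\,(v_1\circ v_1-v_2\circ v_2).\end{aligned}$$

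By Step 3, the $\sigma$- and $z$-coefficients are multiples of $v_1$, and the $\sigma z$-coefficients are multiples of $v_2$. Therefore

$$\chi(a)\lesssim\frac\varepsilon{\lambda_1},\qquad\chi(b)\lesssim\frac\tau{\lambda_1},\qquad\chi(c)\lesssim\frac{\tau\varepsilon}{\Delta\lambda_2}.$$

This gives $\min\{\varepsilon_0,\,\sqrt K\Delta\lambda_1\lambda_2/(n\tau^2)\}$. For $k=2$, the previous scenario already gives this bound, since $\Delta\lambda_2\le1$.

### Combining the Scenarios

For any $\Delta\ge0$, take the reference mixes and $\beta=(\frac12+\sigma\varepsilon)\mathbf 1$. Approval is then independent of the proxies and $H^2\le4n\varepsilon^2$. This gives the lower bound $n^{-1/2}$, with or without a table.

The maximum of boundedly many terms $\min\{\varepsilon_0,t_i\}$ has the same order as $\min\{\varepsilon_0,\sum_it_i\}$. The first two scenarios thus prove Claim 2(b) with a table, and all four prove it without one. $\square$

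## Conclusion

Under a known surname table and conditional independence, the value of a race prior depends on which prior is missing. A missing population prior costs each approval rate at most an explicit factor, which is modest for moderate disparities. Missing tract priors can cost a power of $n$. The loss then depends on tract size, on the size of the disparity and, with three or more races, on a second singular value that the condition number does not report.

Further work could (i) find the rate for each individual surname table with three or more races, where Claims 2(a) and 2(b) need not match, (ii) track the dependence on the smallest race share, which our constants absorb, (iii) treat census errors above $\tau/4$, and (iv) evaluate the estimators on lending data.

## Appendix A: Proof of the Ridge Bound (7)

The argument is deterministic, and constants may depend on $t$.

*Step 1 (a simpler objective).* By (5) and (6), $\hat M\succeq-tqI$. Hence $|\hat M|$ is within $2tq$ of $\hat M$ and within $3tq$ of $BB^\top$ in operator norm.

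Put $\Omega_0=q^2I+BB^\top/n$. Since $q\ge1/n$, we have $\|\Omega-\Omega_0\|\le3tq^2$. Both matrices dominate $q^2I$, so each is at most $1+3t$ times the other. Moreover, $\|\Omega_0^{-1/2}E_2u\|\le t\|u\|$. Therefore

$$Q(u)\asymp\|u\|^2+\|\Omega_0^{-1/2}BB^\top u\|^2=\|u\|^2+\sum_{j=1}^k\frac{s_j^2y_j^2}{q^2+s_j^2/n}.\tag{10}$$

Here $s_j$ are the singular values of $B$, and $y_j$ are the coordinates of $B^\top u$ in the right singular basis. Note that $|y_j|\le s_j\|u\|$.

*Step 2 (the objective at the truth).* We have

$$B^\top u(b)=\hat\Gamma^{1/2}(b-\beta)+E_1^\top u(b).\tag{11}$$

The sum in (10) is at most $n\|B^\top u\|^2$. At $u=u(\beta)$, this is at most $t^2N^2$. The minimizer $\hat u=u(\hat\beta^T)$ thus has $Q(\hat u)\lesssim N^2$. By (10), $\|\hat u\|\lesssim N$, and the coordinates of $B^\top\hat u$ satisfy

$$y_j^2\lesssim N^2\bigl(n^{-1}+\min\{s_j^2,\ q^2/s_j^2\}\bigr).$$

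*Step 3 (small singular values).* Let $s_*=\sigma_{\min}(L\hat\Gamma^{1/2})$, so that $s_*\ge\tau\sigma_{\min}(L)/2$. There are two cases.

- If $s_*\ge2t/\sqrt n$, then every $s_j\ge s_*/2$. The minimum above is at most $4q^2/s_*^2$.
- Otherwise $s_*^2\le4t^2q$. The minimum is always at most $q$, and here $q\le4t^2q^2/s_*^2$.

In both cases $\|B^\top\hat u\|\lesssim N(n^{-1/2}+q/s_*)$. Substituting into (11), with $\|E_1^\top\hat u\|\lesssim N/\sqrt n$ and $\|\hat\Gamma^{-1/2}\|\le2/\tau$, gives (7). $\square$

## Appendix B: Proof of the Hidden Sign Inequality

Let $D(P,P')=\frac12\sum(P-P')^2/(P+P')$. Termwise comparison gives $H^2\le D\le2H^2$. Recall that $H^2$ is subadditive over products and cannot increase when information is discarded.

*Step 1 (splitting the observations).* Write the law of $X$ as

$$\nu\Bigl(\bar p+\frac{\sigma a}\nu\Bigr)+(1-2\nu)\Bigl(\bar p+\frac{z_jb}{1-2\nu}\Bigr)+\nu\Bigl(\bar p+\frac{\sigma z_jc}\nu\Bigr).$$

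Each bracket is a mass function. Reveal which of the three components produced each observation. The block and component labels have the same law under both hypotheses. It therefore suffices to bound $H^2$ given the labels and then average.

Each observation from the first component is independent of all others and contributes at most $D(\bar p+a/\nu,\bar p-a/\nu)=\chi(a)^2/\nu^2$. Their expected total contribution is at most $n\chi(a)^2/\nu$.

*Step 2 (one block).* Suppose a block has $n_2$ observations from the second component and $n_3$ from the third. Put

$$F_\pm=\Bigl(\bar p\pm\frac b{1-2\nu}\Bigr)^{\otimes n_2},\qquad F'_\pm=\Bigl(\bar p\pm\frac c\nu\Bigr)^{\otimes n_3}.$$

Under $\sigma$, the joint law of these observations is $\frac12\sum_{z=\pm1}F_z\otimes F'_{\sigma z}$. The difference and the sum of the two joint laws both factor, as

$$\tfrac12(F_+-F_-)\otimes(F'_+-F'_-)\qquad\text{and}\qquad\tfrac12(F_++F_-)\otimes(F'_++F'_-).$$

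Their divergence $D$ is thus exactly $D(F_+,F_-)\,D(F'_+,F'_-)$. By $H^2\le D\le2H^2$ and subadditivity, this is at most

$$\frac{4n_2n_3\,\chi(b)^2\chi(c)^2}{(1-2\nu)^2\nu^2}.$$

*Step 3 (summing).* Blocks are independent given the labels, and $\mathbb E[n_2n_3]\le n^2(1-2\nu)\nu/J^2$. Summing over the $J$ blocks and using $1-2\nu\ge1/3$ gives the second term of Claim 3. $\square$

## Appendix C: Surname Tables That Attain the Bound

By Claims 2(a) and 2(b), it suffices to show that $\lambda_1=\kappa_1$ and $\lambda_2=\kappa_2$.

If $k=2$, then $v_1$ spans the orthogonal complement of $\mathbf 1$ and is an eigenvector of $C$. Hence $\lambda_1=\kappa_1$, and $\lambda_2=\kappa_2=1$.

If $k\ge3$, take $k$ surnames and let the $f(s)$ be the rows of

$$F=I-(1-\kappa_1^{-1})v_1v_1^\top-(1-\kappa_2^{-1})v_2v_2^\top .$$

This matrix is symmetric and positive definite, so its diagonal is positive. Also $F\mathbf 1=\mathbf 1$. Up to symmetry, the only off-diagonal entries that can be nonzero are

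$$F_{12}=\frac{1-\kappa_1^{-1}}2-\frac{1-\kappa_2^{-1}}6,\qquad F_{13}=F_{23}=\frac{1-\kappa_2^{-1}}3 .$$

They are nonnegative because $\kappa_1\ge\kappa_2\ge1$. Thus $F$ is a valid surname table, and $C=F^2$. This matrix has eigenvalue $\kappa_1^{-2}$ on $v_1$, eigenvalue $\kappa_2^{-2}$ on $v_2$, and eigenvalue 1 on their orthogonal complement. This proves Claim 2(c). $\square$
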